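# Contextual Stochastic Block Models with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contextual stochastic block model, a sparse graph and high-dimensional covariates together reveal the communities when $\lambda^2+\mu^2/\gamma>1$. This assumes that the covariance of the covariates is known. We determine the information-theoretic threshold when it is arbitrary and unknown, at every average degree. We also give a polynomial-time algorithm that succeeds when
$$\lambda^2+\frac{\mu^2}{\gamma}\cdot\frac{\gamma-1}{\gamma-1+(1+\mu)^2}>1,$$
and a matching low-degree lower bound for testing. For $\mu\le4$ no estimator improves on this condition. For large $\mu$ an exponential-time estimator does, so ignorance of the covariance opens a gap that the original model does not have.

## 1 Introduction

Networks usually come with features attached to their nodes, and both can carry information about a latent partition. Deshpande, Montanari, Mossel and Sen [DMMS18] analyzed a model of this situation in which the signal-to-noise ratios of the two sources add.

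The noise in their features is white. Real features, such as the word counts of a blog, are correlated in ways that the statistician does not know. With few features, one estimates the covariance and whitens at no cost. Here, however, the number $p$ of features is proportional to the number $n$ of nodes. The covariance cannot be estimated consistently, and whitening with the sample covariance makes all singular values equal. This erases the outlier on which spectral methods rely.

We ask what the covariates are worth when their covariance is unknown. The answer has three parts.

**Sharp threshold.** We find the minimax threshold for weak recovery, for all values of the parameters. It follows from an exact formula for the mutual information.

**Algorithm.** Alternating a regression on the covariates with a propagation step on the graph succeeds above an explicit curve. This curve is optimal for covariates of moderate strength.

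**A hard region.** Strong covariates determine the communities on their own. Yet low-degree tests fail, however strong the covariates are, unless the graph has signal $\lambda^2>p/n$.

Section 2 states the results and Section 3 discusses earlier work. Section 4 describes the algorithm. Section 5 outlines the proofs, which are given in full in the appendices.

## 2 Model and main results

Fix $d>0$, $0\le\lambda<\sqrt d$, $\mu>0$ and $\gamma>1$, and let $p=\lfloor n/\gamma\rfloor$. Let $v$ be uniform in $\{\pm1\}^n$. Given $v$, the graph $G$ has independent edges and the matrix $B^0\in\mathbb R^{p\times n}$ has columns $B^0_i$, with
$$\mathbb P(ij\in G\mid v)=\frac{d+\lambda\sqrt d\,v_iv_j}{n},\qquad B^0_i=\sqrt{\frac\mu n}\,v_iu+\frac{Z_i}{\sqrt p}.$$
Here $u\sim\mathsf N(0,I_p/p)$ and $Z_i\sim\mathsf N(0,I_p)$ are independent of each other and of $(v,G)$. We observe $G$ and
$$B=SB^0 .$$
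The invertible matrix $S$ is hidden. It is chosen, possibly at random, by an adversary who sees only $u$. Equivalently, $B_i\sim\mathsf N(v_im,\Sigma)$, where $(m,\Sigma)$ is arbitrary subject to having the same separation as in [DMMS18]:
$$m^{\mathsf T}\Sigma^{-1}m=\mu\|u\|^2p/n\to\mu/\gamma .$$

An estimator $\hat v(G,B)$ is normalized by $\|\hat v\|=\sqrt n$. Its *overlap* is $\inf_S\mathbb E|\langle\hat v,v\rangle|/n$, the infimum being over adversaries. *Weak recovery* means that the overlap stays bounded away from zero. We take $\gamma>1$ because for $p>n$ the adversary can make the covariates useless (Appendix B).

**Theorem 1** ([DMMS18, LS23]). *If $S=I$ and $d>1$, weak recovery is possible when $\lambda^2+\mu^2/\gamma>1$ and impossible when $\lambda^2+\mu^2/\gamma<1$.*

Our first result replaces $\mu^2/\gamma$ by
$$\nu=\frac{\mu^2}{\gamma}\cdot\frac{\gamma-1}{\gamma-1+(1+\mu)^2}.$$

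**Theorem 2.**
1. *If $\lambda^2+\nu>1$, a polynomial-time algorithm achieves weak recovery.*
2. *If $\lambda^2+\nu\le1$ and $\mu\le\max\{4,(\gamma-1)^{2/3}-1\}$, the overlap of every estimator tends to zero.*

Note that $\nu<1-1/\gamma$ for all $\mu$, so the algorithm always needs the graph.

To state the threshold for general $\mu$, put
$$\alpha=\frac1\gamma,\qquad\rho=\frac{1+\mu}{\gamma+\mu},\qquad\beta=\frac{\mu(\gamma+\mu)}{\gamma(1+\mu)},\qquad J=\frac12\log(1+\alpha\mu)-\frac\alpha2\log(1+\mu).$$
For $t\ge0$, let $\varrho(t)\in[\alpha,1)$ solve
$$\frac{1-\alpha}{1-\varrho}-\frac\alpha\varrho=t.\tag{1}$$
Substitution gives
$$\varrho(\beta)=\rho,\qquad\beta^2\varrho'(\beta)=\nu,\qquad\frac{(\rho-\alpha)^2}{\alpha(1-\alpha)}=\frac\nu{1-\nu}.\tag{2}$$
The covariates enter through the function
$$g_\mu(q)=\frac12\int_{\beta(1-q)}^{\beta}\big(\rho-\varrho(t)\big)\,dt,\qquad q\in[0,1].$$

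The graph enters through a Galton–Watson tree with Poisson$(d)$ offspring. The root has a uniform label, and each child copies its parent's label with probability $(1+\theta)/2$, where $\theta=\lambda/\sqrt d$. Every vertex $i$ reveals $sv_i+\mathsf N(0,s)$. Let $M(s)$ be the second moment of the posterior mean of the root label, given the tree and these observations. Define
$$\psi(s)=\frac12\int_0^sM(t)\,dt,\qquad\psi^*(q)=\sup_{s\ge0}\Big\{\frac{sq}2-\psi(s)\Big\},$$
$$\Phi(\mu)=\max_{q\in[0,1]}\{g_\mu(q)-\psi^*(q)\}.\tag{3}$$
Finally, let $P=B^{\mathsf T}(BB^{\mathsf T})^{-1}B$ be the projection onto the row space of $B$. It does not depend on $S$.

**Theorem 3.** *Let $\mu_c=\inf\{\mu>0:\Phi(\mu)>0\}$. Weak recovery is possible for $\mu>\mu_c$ and impossible for $\mu<\mu_c$. More precisely:*
1. *$I(v;P\mid G)/n\to J-\Phi(\mu)$.*
2. *If $\Phi(\mu)>0$, a sample from the posterior of $v$ given $(G,P)$ achieves weak recovery.*
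3. *Every estimator has overlap at most $\sqrt{q_*}+o(1)$, where $q_*$ is the largest maximizer in (3).*

Part 1 implies $\Phi(\mu)\ge J-\log2$. Hence weak recovery is possible for every $\lambda\ge0$ once
$$1+\mu/\gamma>4(1+\mu)^{1/\gamma}.$$
This includes parameters with $\lambda^2+\nu<1$. The next result indicates that they are computationally hard. Let $\mathbb E_{\rm null}$ refer to an Erdős–Rényi graph with edge probability $d/n$ and an independent standard Gaussian matrix $B$.

**Theorem 4.** *Suppose $\lambda^2+\nu<1$. Condition on the event $|\|u\|-1|\le n^{-1/4}$, whose probability tends to one. There are an adversary and a constant $C$ such that, if $D=o(n/\log n)$ and $n$ is large, every polynomial $h(G,B)$ of degree at most $D$ satisfies*
$$\mathbb Eh\le C(\mathbb E_{\rm null}h^2)^{1/2}.$$

Theorem 4 concerns testing by polynomials. It is the usual kind of evidence for hardness [KWB19], and is not a lower bound against all efficient algorithms.

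## 3 Related work

The threshold of Theorem 1 was predicted in [DMMS18] and proved there for large degree. Lu and Sen [LS23] proved it for fixed degree. Extensions to several graphs are due to Ma and Nandy [MN23] and, for fixed degree, to Gong, Huang and Li [GHL26]. All these works assume white noise.

Without a graph, Davis, Díaz and Wang [DDW21] studied Gaussian mixtures with unknown covariance. They showed that maximum likelihood maximizes $x^{\mathsf T}Px$ over the hypercube, and that it succeeds when $n$ is linear in $p$ up to a logarithmic factor. They conjectured that efficient methods need $n\gtrsim p^2$, and gave evidence for this. Theorem 3 with $\lambda=0$ gives the exact weak recovery threshold for their problem when $n\asymp p$. Theorem 2 shows that a graph which is useless by itself can remove the quadratic barrier.

The posterior given $P$ is a planted version of the random orthogonal model [MPR94]. Free energies of orthogonally invariant spin glasses were established at high temperature in [BS16, FW24]. Formulas resembling (3) were predicted for spiked matrices with invariant noise in [BCMX25]. Our proof needs no condition on the temperature. It follows Mourrat's Hamilton–Jacobi approach [Mou21], with integration by parts on the orthogonal group in place of Gaussian integration by parts.

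The algorithm combines graph distance matrices [SM19] with the trace-free steps of orthogonal message passing [MP17]. The use of the triangular group for minimax bounds goes back to work on Hotelling's test [GKS63]. The adversary in Theorem 4 hides a non-Gaussian direction, as in [DKS17, DDW21]. To reach the sharp constant, we give that direction variance $1-\alpha$ rather than $1$.

## 4 Alternating iteration: algorithm and heuristic threshold

The algorithm has three integer parameters $\ell,\Delta,k$, which do not depend on $n$.

1. Call a vertex *good* if its ball of radius $\ell$ has at most $\Delta$ vertices. Set $K_{ij}=\theta^{\operatorname{dist}(i,j)}$ if $i,j$ are good and $1\le\operatorname{dist}(i,j)\le\ell$. Set $K_{ij}=0$ otherwise.
2. Form $\bar P=P-(p/n)I$ and $N=(K\bar P)^k$.
3. Output a uniformly random vector of norm $\sqrt n$ in the span of the top $2k$ right singular vectors of $N$.

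The threshold can be guessed as follows. Both $v^{\mathsf T}Kv/n$ and $\operatorname{tr}K^2/n$ converge to a constant $\kappa$, which approximates $\sum_{j\ge1}\lambda^{2j}$. Also $v^{\mathsf T}\bar Pv/n\to\rho-\alpha$ and $\operatorname{tr}\bar P^2/n\to\alpha(1-\alpha)$. Both matrices have trace zero, so successive multiplications should act independently. One round then multiplies the signal by $\kappa(\rho-\alpha)$ and the noise by $\sqrt{\kappa\alpha(1-\alpha)}$. By (2), the signal wins when $\kappa\nu>1-\nu$, which is achievable exactly when $\lambda^2+\nu>1$. Appendix D gives the proof.

## 5 Proof overview

Write $\bar v=v/\sqrt n$, $c=\mu/(1+\mu)$ and $r(x)=x^{\mathsf T}Px/n$. The starting point is the law of $P$.

**Lemma 5.** *Given $v$, we can write*
$$P=ww^{\mathsf T}+P',\qquad w=\sqrt r\,\bar v+\sqrt{1-r}\,z,\qquad\frac r{1-r}=(1+\mu)\frac{r_0}{1-r_0}.$$
*Here $z$ is a uniform unit vector in $v^\perp$, $P'$ is a uniform projection of rank $p-1$ in $\{v,z\}^\perp$, and $r_0\sim\mathrm{Beta}(\frac p2,\frac{n-p}2)$ is independent of both. In particular $r=r(v)\to\rho$ in probability. The density of $P$ with respect to the uniform law is $L(v)$, where*
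$$L(x)=(1+\mu)^{-p/2}\big(1-c\,r(x)\big)^{-n/2}.$$

We add an auxiliary observation $y=sv+\mathsf N(0,sI_n)$ and define
$$Z=\sum_{x\in\{\pm1\}^n}\mathbb P(v=x\mid G)\,L(x)\,e^{\langle y,x\rangle-ns/2},\qquad F_n(\mu,s)=\frac1n\mathbb E\log Z.$$
Thus $Z$ is the density of $(P,y)$ given $G$, relative to a uniform projection and independent Gaussian noise. The main step is the following.

**Proposition 6.** *For all $\mu,s\ge0$, $n^{-1}\log Z$ converges in $L^1$ to*
$$\varphi(\mu,s)=\max_{q\in[0,1]}\Big\{\frac{sq}2+g_\mu(q)-\psi^*(q)\Big\}.$$

The derivative of $F_n$ in $s$ measures the squared norm of the posterior mean. The derivative in $\mu$ depends on how that norm splits between the range and the kernel of $P$. An integration by parts determines the split, and this gives a closed differential equation for the limit.

It remains to show that nothing is lost by keeping only $P$. The Hunt–Stein theorem does not give this, because $GL(p)$ is not amenable. We construct an adversary instead.

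**Lemma 7.** *There are an adversary and a random matrix $U$ with orthonormal rows and $U^{\mathsf T}U=P$ such that:*
1. *$(v,G,B)$ is within $o(1)$ in total variation of $(v,G,TU)$, for a matrix $T$ independent of $(v,G,U)$.*
2. *For each $s\ge0$, $I(v;U,y\mid G)=I(v;P,y\mid G)+o(n)$.*

The adversary uses a triangular matrix to hide everything except the Gram–Schmidt basis $U$. It also spreads the signal unevenly over the features, so that all rows of $U$ are equally informative.

## A Proofs of Lemma 5 and Proposition 6

### A.1 Proof of Lemma 5

Given $v$, the rows of $B^0$ are independent $\mathsf N(0,\Omega/p)$, with $\Omega=I+\mu\bar v\bar v^{\mathsf T}$. The row space is therefore $\Omega^{1/2}V$ for a uniform $p$-dimensional subspace $V$.

The space $V$ is the orthogonal sum of $V\cap v^\perp$ and the line through the projection of $v$. That line is spanned by $\sqrt{r_0}\,\bar v+\sqrt{1-r_0}\,z$. The map $\Omega^{1/2}$ fixes $v^\perp$ and multiplies $\bar v$ by $\sqrt{1+\mu}$, which gives the representation.

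The law of $P$ given $r$ does not depend on $\mu$. So the density of $P$ is the ratio of the densities of $r$ and $r_0$, and the substitution $r_0=r/(1+\mu-\mu r)$ gives $L(v)$. ∎

### A.2 The Hamiltonian

Set
$$k_1=\frac{1-\alpha}{1+\mu}=1-\alpha-\beta(1-\rho),\qquad k_2=\alpha(1+\mu)=\alpha+\beta\rho,$$
$$W(a,b)=k_1a-k_2b+\beta ab.$$

**Lemma 8.** *For $q\in[0,1]$, there is a unique $(a,b)$ with $W(a,b)=0$, $a+b=q$ and $0\le a\le\rho$. It satisfies*
$$H(\mu,q):=\partial_\mu g_\mu(q)=\frac{\beta ab}{2(1+\mu)}.$$
*The function $H$ is smooth, is convex and nondecreasing in $q$, and is positive for $\mu,q>0$.*

*Proof.* For $a\in[0,\rho]$, the equation $W=0$ reads $b=k_1a/(k_2-\beta a)$. This function is increasing and convex, and runs from $0$ to $1-\rho$. So the solution is unique, $a$ and $b$ increase with $q$, and $a$ is concave in $q$.

The equation $W=0$ can also be written
$$(1-\alpha)(\rho-a)-\alpha(1-\rho-b)=\beta(\rho-a)(1-\rho-b).$$
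Comparison with (1) gives $\rho-a=(1-q)\varrho(\beta(1-q))$. Now differentiate $g_\mu$, using $\partial_\mu\rho=\rho(1-\rho)/(1+\mu)$ and $\partial_\mu\beta=(k_1+k_2)/(1+\mu)$:
$$2(1+\mu)H=(q\rho-a)(k_1+k_2)+q\beta\rho(1-\rho)=k_2q-(k_1+k_2)a=\beta ab.$$
The third expression is convex in $q$. The fourth is nondecreasing, and positive for $\mu,q>0$. ∎

### A.3 Concentration and the initial condition

Let $\langle\cdot\rangle$ denote the average over independent samples $x,x'$ from the posterior given $(G,P,y)$. Under $\mathbb E\langle\cdot\rangle$, the vectors $v,x,x'$ are exchangeable. Let $m$ and $\Gamma$ now denote the posterior mean and covariance, and put $q_s=\|m\|^2/n$.

Realize $y$ as $sv$ plus a Brownian motion at time $s$. Itô's formula gives the standard identities
$$d\log Z=\tfrac n2q_s\,ds+m^{\mathsf T}d\mathcal B_s,\qquad dm=\Gamma\,d\mathcal B_s,\tag{4}$$
where $\mathcal B$ is the innovation Brownian motion. Hence $\partial_sF_n=\mathbb Eq_s/2$, the function $F_n$ is convex in $s$, and
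$$\int_0^\infty\mathbb E\|\Gamma\|_F^2\,ds\le n.\tag{5}$$

**Lemma 9.** *We have $\mathbb E|\log Z-nF_n|=o(n)$ and $F_n(0,s)\to\psi(s)$.*

*Proof.* Given $v$, the variables $G,P,y$ are independent. We bound their effects separately.

- Changing one edge changes $\log Z$ by $O(1)$, since $\lambda<\sqrt d$. By the Efron–Stein inequality, $G$ contributes variance $O(n)$.
- The function $\log Z$ is $\sqrt n$-Lipschitz in $y$, so $y$ contributes variance $O(n)$.
- It is $\mu n/2$-Lipschitz in $P$ for the operator norm. Replacing $r$ by $\rho$ thus costs $o(n)$ in $L^1$. After that, $P$ is a fixed projection conjugated by a uniform rotation of $v^\perp$. The Poincaré inequality on $SO(n-1)$ gives variance $O(n)$.

Next, $\mathbb E[\log Z\mid v]$ depends only on $\sum_iv_i$, which has fluctuations of order $\sqrt n$. Suppose $v,v'$ differ in $j$ coordinates. We can couple the data so that the graphs differ in $O(j)$ edges on average, the vectors $y$ differ by $2sj$ in $\ell^1$, and the projections differ by $O(\sqrt{j/n})$ in norm. The conditional means then differ by $O(\sqrt{jn})$. This proves the first claim.

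For the second claim we use the sandwich argument of [ACGP21]. At $\mu=0$,
$$2\partial_sF_n=\mathbb E\big[\mathbb E(v_1\mid G,y)^2\big].$$
Keeping only the data within distance $h$ of vertex $1$ gives a lower bound. Revealing all labels at distance at least $h$ gives an upper bound. In the latter case the non-edges change the posterior by a factor $1+o(1)$, because the revealed labels sum to $o(n)$.

By local convergence [MNS15], the two bounds tend to the corresponding quantities on the tree of depth $h$, without and with its boundary labels. Yu and Polyanskiy [YP24] prove *boundary irrelevance*: if every vertex of the Poisson tree is observed through a nontrivial symmetric channel, these quantities have the same limit as $h\to\infty$. For $s>0$ that limit is $M(s)$. Integrate in $s$. ∎

### A.4 The differential equation

Put $Q=I-P$ and $\beta(x)=c/(1-cr(x))\le\mu$. Note that $\beta(x)=\beta$ when $r(x)=\rho$.

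Use Lemma 5 to couple all values of $\mu$. Then $\partial_\mu r=r(1-r)/(1+\mu)$, and differentiating $ww^{\mathsf T}$ gives
$$\partial_\mu(x^{\mathsf T}Px)=\frac{(x^{\mathsf T}Pv)(x^{\mathsf T}Qv)}{n(1+\mu)}.$$
The explicit dependence of $L$ on $\mu$ contributes $\mathbb E\langle\partial_\mu\log L(x)\rangle=\mathbb E\,\partial_\mu\log L(v)=0$. Therefore
$$\partial_\mu F_n=\frac{\mathbb E\big\langle\beta(x)\,(x^{\mathsf T}Px')(x^{\mathsf T}Qx')\big\rangle}{2(1+\mu)n^2}.\tag{6}$$

The functions $F_n$ are thus uniformly Lipschitz for bounded $\mu$. Pass to a subsequence along which they converge locally uniformly to some $f$. By (5), we may also assume that $\mathbb E\|\Gamma\|_F^2=o(n^2)$ for almost every $(\mu,s)$. Fix such a point, with $s>0$, at which $\partial_sf$ exists. Set
$$a=\|Pm\|^2/n,\qquad b=\|Qm\|^2/n.$$

**Step 1: the sum $a+b$.** By (4) and Lemma 9,
$$\frac1\delta\int_s^{s+\delta}q_t\,dt\to\frac{2\big(f(\mu,s+\delta)-f(\mu,s)\big)}{\delta}\quad\text{in }L^1.$$
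Since $m$ is a martingale, $\mathbb E|q_t-q_s|\le2(\mathbb Eq_{s+\delta}-\mathbb Eq_s)^{1/2}$ for $t\in[s,s+\delta]$. By convexity, this bound vanishes as $n\to\infty$ and then $\delta\to0$. So $a+b=q_s\to2\partial_sf$ in probability.

**Step 2: the split.** Write $\approx$ when the difference tends to zero under $\mathbb E\langle|\cdot|\rangle$. Exchangeability gives $r(x)\approx\rho$ and $\beta(x)\approx\beta$. The posterior variances of $x^{\mathsf T}Pm$ and $x^{\mathsf T}Px'$ are at most $\|\Gamma\|_F^2+2n\|\Gamma\|_F$, and the same holds for $Q$. Hence
$$\frac{x^{\mathsf T}Pm}n\approx\frac{x^{\mathsf T}Px'}n\approx a,\qquad\frac{x^{\mathsf T}Qm}n\approx\frac{x^{\mathsf T}Qx'}n\approx b.\tag{7}$$
We claim that $\mathbb EW(a,b)^2\to0$.

For $E=e_ie_j^{\mathsf T}-e_je_i^{\mathsf T}$ with $i<j$, let $D_E$ be the derivative along $P\mapsto e^{tE}Pe^{-tE}$, with $G,y$ fixed. The uniform law is invariant under this flow, so for smooth $h$,
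$$\mathbb E[D_Eh+h\,D_E\log Z]=0.\tag{8}$$
We apply (8) to $h=W(a,b)\,\tau_E$, where $\tau_E=m^{\mathsf T}EPm=(Qm)^{\mathsf T}E(Pm)$, and sum over $E$.

With $\xi=x-m$, we have
$$D_E\log L(x)=\beta(x)\,(Qx)^{\mathsf T}E(Px),\qquad D_Em=\langle\xi\,D_E\log L(x)\rangle.$$
The sums are evaluated using $\sum_EE^2=-(n-1)I$, $\sum_EEPE=P-pI$, and
$$\sum_E(x_1^{\mathsf T}Ex_2)(x_3^{\mathsf T}Ex_4)=(x_1^{\mathsf T}x_3)(x_2^{\mathsf T}x_4)-(x_1^{\mathsf T}x_4)(x_2^{\mathsf T}x_3).$$
There are four terms.

(i) The derivative of $\log Z$ gives
$$n^{-2}\sum_E\tau_ED_E\log Z=n^{-2}\big\langle\beta(x)(x^{\mathsf T}Qm)(x^{\mathsf T}Pm)\big\rangle\approx\beta ab.$$

(ii) The derivative of $P$ inside $\tau_E$ gives
$$n^{-2}\sum_Em^{\mathsf T}E(EP-PE)m=-a+\frac pn(a+b)\approx\alpha b-(1-\alpha)a.$$

(iii) The derivative of $m$ inside $\tau_E$ gives
$$n^{-2}\Big\langle\beta(x)\big[(x^{\mathsf T}Q\xi)(x^{\mathsf T}Pm)+(x^{\mathsf T}Qm)(x^{\mathsf T}P\xi)\big]\Big\rangle\approx\beta\big[(1-\rho-b)a+b(\rho-a)\big].$$

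(iv) The derivative of $W$ is negligible. Indeed,
$$n^{-2}\sum_E\tau_ED_Ea=\frac{2ab}n+\frac2{n^3}\big\langle\beta(x)(\xi^{\mathsf T}Pm)(x^{\mathsf T}Qm)(x^{\mathsf T}Pm)\big\rangle\approx0$$
by (7). The same argument applies to $b$.

The right sides of (i)–(iii) add up to $-W(a,b)$. So (8) proves the claim.

**Step 3: conclusion.** We have $0\le a\le\langle r(x)\rangle\approx\rho$. By Steps 1 and 2 and compactness, $(a,b)$ converges in probability to the solution in Lemma 8 with $q=2\partial_sf$. Then (6) and (7) give $\partial_\mu F_n\to H(\mu,2\partial_sf)$ almost everywhere. By bounded convergence,
$$f(\mu,s)=\psi(s)+\int_0^\mu H\big(t,2\partial_s^+f(t,s)\big)\,dt\tag{9}$$
for almost every $s$, where $\partial_s^+$ is the right derivative. Both sides are right-continuous in $s$, so (9) holds for all $s\ge0$.

### A.5 Solving the equation

Let $\varphi_q(\mu,s)=sq/2+g_\mu(q)-\psi^*(q)$. The function $\psi$ is convex with slopes in $[0,1/2]$, so $\psi=\max_q\varphi_q(0,\cdot)$. Also $\psi^*\le\log2$, because $s/2-F_n(0,s)=I(v;y\mid G)/n$.

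*Lower bound.* Fix $q$ and let $s(t)=s+2\int_t^\mu\partial_qH(t',q)\,dt'$. For almost every $s$ and $t$, equation (9) and the convexity of $H$ give
$$\frac d{dt}f(t,s(t))=H(t,2\partial_sf)-2\partial_sf\,\partial_qH(t,q)\ge H(t,q)-q\,\partial_qH(t,q)=\frac d{dt}\varphi_q(t,s(t)).$$
Integrating and using continuity, we get $f\ge\varphi_q$.

*Upper bound.* Let $1/\varepsilon$ be an integer, and put
$$\varphi^\varepsilon=\varepsilon\log\sum_{q\in\{0,\varepsilon,\dots,1\}}e^{\varphi_q/\varepsilon}.$$
Jensen's inequality gives $\partial_\mu\varphi^\varepsilon\ge H(\mu,2\partial_s\varphi^\varepsilon)$. Rounding $q$ down to the grid gives $\psi(s)\le\varphi^\varepsilon(0,s)+\varepsilon s$.

Fix $\bar\mu$, and take $C>2\max\partial_qH$, the maximum being over $[0,\bar\mu]\times[0,1]$. Since $f-\varphi_1$ is bounded above, the function
$$f-\varphi^\varepsilon-\varepsilon s-C\varepsilon\mu$$
attains its maximum on $[0,\bar\mu]\times[0,\infty)$, say at $(\mu_0,s_0)$. At this point $\partial_s^+f\le\partial_s\varphi^\varepsilon+\varepsilon$.

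Suppose $\mu_0>0$. The function $\partial_s^+f$ is upper semicontinuous, being an infimum of difference quotients. Taking backward differences in $\mu$ in (9) therefore yields
$$H(\mu_0,2\partial_s^+f)\ge\partial_\mu\varphi^\varepsilon+C\varepsilon\ge H(\mu_0,2\partial_s\varphi^\varepsilon)+C\varepsilon.$$
This contradicts the choice of $C$. So $\mu_0=0$ and the maximum is at most zero. Letting $\varepsilon\to0$ gives $f\le\varphi$.

Every subsequential limit thus equals $\varphi$. With Lemma 9, this proves Proposition 6. ∎

## B Proof of Lemma 7

**The adversary.** Put $\eta=\rho/\alpha>1$ and
$$\omega(x)=\frac{\eta-1}{(1-\eta x)^2},\qquad0\le x\le\alpha.$$
Its average over $[0,\alpha]$ is $(\eta-1)/(1-\rho)=\mu$. For $j<p$, let $\omega_j=(1-n^{-1/4})\,\omega(j/n)$ and draw $u'_j\sim\mathsf N(0,\omega_j/(\mu p))$ independently. Set
$$u'_p=\Big(\|u\|^2-\sum_{j<p}u_j'^2\Big)_+^{1/2}.$$
Then $\mathbb Eu_p'^2\to0$, and $\|u'\|=\|u\|$ with probability tending to one. On that event choose an orthogonal matrix $O$ with $Ou=u'$. Otherwise take $O=I$.

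By Gram–Schmidt, $OB^0=T_0U$ with $T_0$ lower triangular. The group of invertible lower triangular matrices is solvable, hence amenable. By Reiter's condition, for every compact subset there is a random element $T$ such that $TT_0$ and $T$ are within $1/n$ in total variation, for each fixed $T_0$ in that subset. Choose a compact set that contains $T_0$ with probability $1-1/n$, draw $T$ independently, and let $S=TO$. This proves part 1.

**The information in $U$.** Since $v$ takes $2^n$ values, a change of $o(1)$ in total variation changes its conditional entropies by $o(n)$. We may therefore assume that $U$ is obtained by Gram–Schmidt from the rows
$$Y_j=\sqrt{\mu p/n}\;u'_j\,v+\mathsf N(0,I_n).$$
Let $\mathcal D(U)$ and $\mathcal D(P)$ be the relative entropies of the laws of $U$ and $P$ given $v$, with respect to the uniform laws. Given $v$, the matrix $U$ is independent of $(G,y)$. By the chain rule,
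$$I(v;U\mid P,G,y)\le\mathcal D(U)-\mathcal D(P).\tag{10}$$

The event $|r(v)-\rho|\le\delta$ has probability tending to one. On it, $n^{-1}\log L(v)=J+O(\delta)+o(1)$, so its uniform probability is at most $e^{-n(J-O(\delta)-o(1))}$. Hence $\mathcal D(P)\ge nJ-o(n)$.

To bound $\mathcal D(U)$, let $x_j$ be the squared norm of the projection of $\bar v$ onto the first $j$ rows of $U$. For $j<p$, condition on $v$ and the first $j-1$ rows. The component of $Y_j$ orthogonal to those rows is centered Gaussian. It has variance $1+t_j$ along the residual of $v$, where $t_j=\omega_j(1-x_{j-1})$, and variance $1$ in the other directions.

Thus $x_j-x_{j-1}$ has conditional mean $(1-x_{j-1})(1+t_j)/(n-j)+O(n^{-2})$ and second moment $O(n^{-2})$. By the inequalities of Doob and Gronwall, $x_{\lfloor nx\rfloor}$ converges uniformly in probability to the solution of
$$X'=\frac{(1-X)\big(1+\omega(x)(1-X)\big)}{1-x},\qquad X(0)=0.$$
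This solution is $X(x)=\eta x$. So $t_{\lfloor nx\rfloor}\to t(x):=(\eta-1)/(1-\eta x)$.

By data processing, row $j<p$ contributes at most $\frac12\mathbb E[t_j-\log(1+t_j)]$ to $\mathcal D(U)$. By convexity, the last row contributes at most $\mu p\,\mathbb Eu_p'^2/2=o(n)$. Since $1+t(x)=\eta(1-x)/(1-\eta x)$,
$$\limsup\frac{\mathcal D(U)}n\le\frac12\int_0^\alpha\big(t-\log(1+t)\big)\,dx=\frac\alpha2\log\frac\alpha\rho+\frac{1-\alpha}2\log\frac{1-\alpha}{1-\rho}=J.$$
So (10) is $o(n)$, which proves part 2. ∎

*The case $p>n$.* Take $u'=\|u\|e_p$. Then $OB^0=T_0\binom U0$, where $T_0$ is invertible and lower triangular, and $U$ is computed from the first $n$ rows. These rows are pure noise. Choosing $T$ as above makes $B$ independent of $(v,G)$, up to $o(1)$ in total variation.

## C Proof of Theorem 3

**Part 1.** Since $\mathbb E\log L(v)/n\to J$, Proposition 6 gives
$$\frac1nI(v;P,y\mid G)=\frac1n\mathbb E\log L(v)+\frac s2-F_n\to J+\frac s2-\varphi(\mu,s).\tag{11}$$
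Take $s=0$.

**Part 2.** Let $s=0$. On the sphere of radius $\sqrt n$, the function $\log L$ is $\mu\sqrt n$-Lipschitz, and $L$ has average $1$ for every $P$. With probability at least $1/2$, a uniform point lies within $O(1)$ of its nearest point on the equator $v^\perp$. This event is independent of that nearest point. So the average of $L$ over the equator is at most $e^{O(\sqrt n)}$.

The law of $P$ is invariant under rotations fixing $v$. Hence $\mathbb E[L(x)\mid v,G]\le e^{O(\sqrt n)}$ for each $x$ on the equator. By the Lipschitz bound, the terms of $Z$ with $|\langle x,v\rangle|\le\varepsilon n$ have total expectation at most $e^{2\mu\varepsilon n+O(\sqrt n)}$.

On the other hand, $Z=e^{n\Phi(\mu)+o(n)}$ in probability. If $2\mu\varepsilon<\Phi(\mu)$, a posterior sample therefore satisfies $|\langle x,v\rangle|>\varepsilon n$ with probability tending to one.

**Part 3.** Use the adversary of Lemma 7. Up to an error $o(1)$, any estimator $\hat v$ is then a randomized function of $(G,U)$. Fix $s>0$ and let $\tilde v=\operatorname{sgn}(\langle\hat v,y\rangle)\,\hat v$. Since $\langle\hat v,y\rangle=s\langle\hat v,v\rangle+O_{\mathbb P}(\sqrt n)$,
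$$\frac{\mathbb E|\langle\hat v,v\rangle|}n=\frac{\mathbb E\langle\tilde v,v\rangle}n+o(1)\le\Big(\frac1n\mathbb E\big\|\mathbb E[v\mid G,U,y]\big\|^2\Big)^{1/2}+o(1).$$
By the I-MMSE identity, the quantity in parentheses is twice the derivative of the convex function $s/2-I(v;U,y\mid G)/n$. By Lemma 7 and (11), this function converges to $\varphi(\mu,s)$. The limiting overlap is thus at most $(2\partial_s^+\varphi(\mu,s))^{1/2}$, which tends to $\sqrt{q_*}$ as $s\downarrow0$.

**The threshold.** By Lemma 8, $g_\mu(q)$ is strictly increasing in $\mu$ for $q>0$. So $\Phi(\mu)>0$ for $\mu>\mu_c$, and $q_*=0$ for $\mu<\mu_c$. ∎

## D Proof of Theorem 2

### D.1 The algorithm

We have $\|K\|\le\Delta$ and $\operatorname{tr}K=0$. On the Galton–Watson tree, two labels at distance $j$ have correlation $\theta^j$ given the tree. By local convergence, both $\bar v^{\mathsf T}K\bar v$ and $\operatorname{tr}K^2/n$ converge in probability to
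$$\kappa=\mathbb E\sum_{i:\,1\le|i|\le\ell}\theta^{2|i|}\,\mathbf 1\{\text{the root and }i\text{ are good}\},$$
where $|i|$ is the depth of $i$. As $\Delta\to\infty$, this tends to $\sum_{j=1}^\ell\lambda^{2j}$. Since $\lambda^2+\nu>1$, we can fix $\ell,\Delta$ with $\kappa\nu>1-\nu$. By (2),
$$A:=\kappa(\rho-\alpha)>A_0:=\sqrt{\kappa\alpha(1-\alpha)}.$$

**The signal.** We claim that $\bar v^{\mathsf T}N\bar v\to A^k$ in probability. This is a form of conditional freeness [CDG22], which we verify directly.

Condition on $(v,G)$. Suppose $P$ has been revealed on an invariant subspace $\mathcal S\ni v$ of bounded dimension, and is conditionally a uniform projection of rank $p-O(1)$ on $\mathcal S^\perp$. Let $\xi$ be a bounded vector, determined by what has been revealed, whose projection on $\mathcal S$ is $o(1)$. Let $\xi'$ be its projection on $\mathcal S^\perp$, and reveal $P\xi'$. Then
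$$\bar P\xi=t\zeta+o(1),$$
where $t$ is bounded and $\zeta$ is a uniform unit vector orthogonal to $\mathcal S$ and $\xi'$.

The subspace $\mathcal S'=\mathcal S+\operatorname{span}(\xi',\zeta)$ again has the properties assumed of $\mathcal S$. The vector $K\zeta$ is asymptotically orthogonal to $\mathcal S$ and $\xi'$ because $\zeta$ is uniform. It is asymptotically orthogonal to $\zeta$ because $\operatorname{tr}K=0$. So the hypotheses hold for $(\mathcal S',K\bar P\xi)$. By induction, $\bar v^{\mathsf T}(K\bar P)^j\xi\to0$ for each fixed $j\ge0$.

Start from $\mathcal S=\operatorname{span}(\bar v,z)$ and $\xi=K\bar P\bar v-A\bar v$. This is allowed, since
$$\bar P\bar v=(r-p/n)\bar v+\sqrt{r(1-r)}\,z.$$
We obtain $\bar v^{\mathsf T}(K\bar P)^{j+1}\bar v=A\,\bar v^{\mathsf T}(K\bar P)^j\bar v+o(1)$, and the claim follows.

**The noise.** Replace $r$ by $r_0$ in Lemma 5. This gives a uniform projection $P_0$, independent of $(v,G)$, with $\operatorname{rank}(P-P_0)\le2$. Let $N_0=(K\bar P_0)^k$. Then $\operatorname{rank}(N-N_0)\le2k$, so the singular values of $N$ satisfy $\sigma_{2k+1}(N)\le\|N_0\|$.

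We use strong asymptotic freeness [FSW21]. It states that the spectrum of a fixed self-adjoint polynomial in GOE matrices and bounded deterministic matrices lies, almost surely for large $n$, within any fixed distance of the spectrum obtained by replacing the GOE matrices with free semicircular elements.

This applies to $P_0$. Let $X$ be an off-diagonal $n\times p$ block of a GOE matrix. Since $\gamma>1$, the nonzero spectrum of $XX^{\mathsf T}$ stays away from zero. Its range projection, which has the law of $P_0$, is thus approximated in norm by fixed polynomials in $XX^{\mathsf T}$. Consequently
$$\|N_0\|\le\|(K\bar{\mathsf p})^k\|+o(1),$$
where $\mathsf p$ is a projection of normalized trace $p/n$, free from $K$, and $\bar{\mathsf p}=\mathsf p-p/n$.

We bound this norm as in [RX06]. On the free Fock space, each centered letter is the sum of a creation, a diagonal and an annihilation operator. The first and last have norm equal to the $L^2$ norm of the letter. In an alternating word of length $2k$, only $4k+1$ products survive: creations, then at most one diagonal factor, then annihilations. Therefore
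$$\|N_0\|\le C(4k+1)A_0^k+o(1),$$
with $C$ independent of $k$.

**Conclusion.** Fix $k$ with $C(4k+1)A_0^k<A^k/3$. Let $\Pi$ project onto the top $2k$ right singular vectors of $N$. Then
$$A^k-o(1)\le\bar v^{\mathsf T}N\bar v\le\Delta^k\|\Pi\bar v\|+\sigma_{2k+1}(N).$$
So $\|\Pi\bar v\|\ge(A/\Delta)^k/2$ with probability tending to one. A uniform unit vector in the range of $\Pi$ has expected absolute inner product at least $\|\Pi\bar v\|/(2k)$ with $\bar v$. The output does not depend on $S$, which proves part 1.

### D.2 Optimality for moderate $\mu$

By Theorem 3, it suffices to show that $g_\mu(q)<\psi^*(q)$ for all $q\in(0,1]$. Note that $\lambda<1$, since $\nu>0$.

**The graph.** We use a multiplicative form of the subadditivity in [EKPS00]. For a symmetric observation of a uniform sign, with posterior mean $t$, let $e=1-\mathbb Et^2$. For two conditionally independent observations taken together,
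$$e=\mathbb E\,\frac{(1-t_1^2)(1-t_2^2)}{1+t_1t_2}\ge e_1e_2.$$
Here $t_1,t_2$ are drawn independently from their marginals, and we used $1/(1+x)\ge1-x$ and symmetry.

Splitting a Gaussian observation of strength $s$ into many weak ones gives $e\ge\exp(-s)$. The subtree of each child of the root has $e=1-\theta^2M(s)$. Averaging over the Poisson number of children,
$$1-M(s)\ge\exp\big(-s-\lambda^2M(s)\big).$$
That is, $M\le\sigma^{-1}$, where $\sigma$ is the increasing function
$$\sigma(q)=-\log(1-q)-\lambda^2q=(1-\lambda^2)q+\sum_{j\ge2}\frac{q^j}j.$$
Taking $s=\sigma(q)$ in the definition of $\psi^*$ gives $\psi^*(q)\ge\frac12\int_0^q\sigma$. It remains to show that $2g_\mu'<\sigma$ on $(0,1)$.

**The covariates.** We have $g_\mu'(0)=0$ and $2g_\mu''(q)=\beta^2\varrho'(\beta(1-q))$. By (1),
$$\frac1{\varrho'}=\frac{1-\alpha}{(1-\varrho)^2}+\frac\alpha{\varrho^2}.\tag{12}$$

Suppose first that $(1+\mu)^3\le(\gamma-1)^2$. This is equivalent to $(\rho/(1-\rho))^3\le\alpha/(1-\alpha)$, so (12) is decreasing for $\varrho\le\rho$. Then $2g_\mu'(q)\le\nu q<\sigma(q)$.

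Suppose next that $\mu\le4$. For $t=\beta(1-q)$, equation (1) gives
$$\frac{1-\alpha}{1-\varrho(t)}\ge t+\frac\alpha\rho=\frac{1-\alpha}{1-\rho}\,(1-cq).$$
With (12), this yields $2g_\mu''(q)\le\nu/(1-cq)^2$. Hence
$$2g_\mu'(q)\le\nu q+\sum_{j\ge2}\nu c^{j-1}q^j.$$
The inequality $(\gamma-\mu-2)^2\ge0$ gives $\nu\le\mu^2/(\mu+2)^2\le4/9$. Also $jc^{j-1}\le j(4/5)^{j-1}\le2.048<9/4$. So $\nu c^{j-1}<1/j$ for every $j\ge2$, and again $2g_\mu'<\sigma$. ∎

## E Proof of Theorem 4

It suffices to prove the bound uniformly for each allowed value of $\|u\|$. Put
$$w=\frac u{\|u\|},\qquad\delta=\frac{\mu p\|u\|^2}n,\qquad\tau^2=\frac{1-\alpha}{1+\delta},\qquad S=\sqrt p\,\big(I+(\tau-1)ww^{\mathsf T}\big).$$
Column $i$ of $B$ is standard Gaussian on $w^\perp$ and has law $\mathsf N(\tau\sqrt\delta\,v_i,\tau^2)$ along $w$. Let $h_j$ be the normalized Hermite moments of this law when $v_i=1$. Then
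$$h_0=1,\qquad h_1^2=\tau^2\delta\to\rho-\alpha,\qquad h_2^2=\alpha^2/2.$$
Moreover $\sum_jh_j^2$ is bounded, because $\tau^2$ stays in a compact subset of $(0,1)$.

Take an independent copy $(v',w')$ of $(v,w)$, and set $\sigma_i=v_iv_i'$, $R=\sum_i\sigma_i/n$ and $t=\langle w,w'\rangle$. Expand the likelihood ratio in orthonormal polynomials of the null law. The square of the best constant $C$ is then the sum of the coefficients of $\zeta^0,\dots,\zeta^D$ in
$$\mathbb E\prod_{i<j}\Big(1+\frac{\zeta\lambda_n^2\sigma_i\sigma_j}n\Big)\prod_{i=1}^n\sum_{j\ge0}h_j^2(\zeta\sigma_it)^j,\qquad\lambda_n^2=\frac{\lambda^2}{1-d/n}.$$
Fix a small $\varepsilon>0$ and split the expectation according to $|t|$.

**The event $|t|>\varepsilon$.** It has probability at most $2e^{-p\varepsilon^2/2}$. Setting $\sigma_i=t=1$ and $\zeta=1/n$ shows that the truncated sum is always $O(n^D)$. Since $D=o(n/\log n)$, this event contributes $o(1)$.

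**The event $|t|\le\varepsilon$.** On this event every monomial in $(\sigma,t)$ has nonnegative expectation. We may therefore drop the truncation and put $\zeta=1$. Expanding the logarithms bounds the integrand by
$$\exp\Big\{n\Big[\frac{\lambda_n^2R^2}2+h_1^2Rt+\frac{\alpha^2-h_1^4+O(\varepsilon)}2\,t^2\Big]\Big\}.$$
The density of $t$ is at most $O(\sqrt p)\,e^{-(p-3)t^2/2}$. Integrating over $t$ leaves $O(1)\,\mathbb Ee^{n\Lambda R^2/2}$, where, by (2),
$$\Lambda=\lambda^2+\frac{(\rho-\alpha)^2}{\alpha(1-\alpha)+(\rho-\alpha)^2}+O(\varepsilon)+o(1)=\lambda^2+\nu+O(\varepsilon)+o(1).$$
For small $\varepsilon$, $\Lambda$ stays below a constant less than $1$. Since $\sqrt nR$ is $1$-subgaussian, $\mathbb Ee^{n\Lambda R^2/2}\le(1-\Lambda)^{-1/2}$, which is bounded. ∎
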